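\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sN}{\sigma_N^2}

\begin{document}

\title{What to Feed Back When the Jammer Listens: Fixed-Rate Systems over Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that reports its channel state to the transmitter also reports it to a listening jammer. Earlier work on the fixed-rate jamming game with average power constraints compares a full report with no report. We ask which report, among all randomized functions of the channel state, minimizes the worst-case probability of outage.

For one fading block whose power gain has a nonincreasing density, and without ambient noise, we solve this problem exactly. Essentially one feedback is optimal at all power levels. Under Rayleigh fading it is the true gain plus an independent copy of it. For the same channels with ambient noise, a family of randomized geometric quantizers comes within a factor $\sqrt2$ of the optimum. If the density is also bounded, the optimum obeys a staircase law: when $\mathrm{SNR}\to\infty$ and the signal-to-jamming ratio is $\mathrm{SJR}=\mathrm{SNR}^{\gamma+o(1)}$, with $\gamma>0$ not an integer, it is asymptotic to a channel constant times $\lceil\gamma\rceil/\mathrm{SJR}$. Exactly $\lceil\gamma\rceil$ feedback values are needed to attain this.

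For any number of parallel channels and any fading law, we show that overheard feedback cannot lower the outage probability by more than a factor $1.26\,(1+\sN/\cJ)$, where $\sN$ and $\cJ$ are the noise and jamming powers.
\end{abstract}

\section{Introduction}

On a slow fading channel without jamming, more channel state information (CSI) at the transmitter is never harmful \cite{caire}. A jammer that overhears the feedback changes this, because the report also tells it which frames are cheap to destroy.

Amariucai, Wei and Kannan \cite{part2} studied the resulting outage game over parallel slow fading channels, following the fast fading case \cite{part1}. They considered full CSI feedback and no feedback, and their numerical results favor the former. The same two options are compared in \cite{wei} for other payoff functions. In \cite{basciftci}, a few fixed feedback mechanisms are compared against an adversary that may jam or eavesdrop, and having no CSI is sometimes better. But the receiver is free to round the channel gain, to perturb it, or to stay silent on some frames. In this paper we optimize over all such choices. To our knowledge this problem has not been posed before.

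We use the channel model of \cite{part2}. A frame has $M$ blocks, with random power gains $\mathbf h=(h_0,\dots,h_{M-1})\in(0,\infty)^M$ known to the receiver. The transmitter and the jammer use power vectors $\mathbf P$ and $\mathbf J$, whose averages over the blocks are $P_M$ and $J_M$. For a fixed rate $R>0$,
\begin{equation}
P_{out}=\Pr\Big\{\frac1M\sum_{m=0}^{M-1}\log\Big(1+\frac{h_mP_m}{\sN+J_m}\Big)<R\Big\}.
\end{equation}
We allow $\sN=0$, with the conventions $0/0=0$ and $y/0=\infty$ for $y>0$. The power constraints are $\E P_M\le\cP$ and $\E J_M\le\cJ$, with $\cP,\cJ>0$.

A \emph{feedback} is any random variable $S$ that the receiver generates from $\mathbf h$. Both players observe $S$ and then randomize privately, so $\mathbf h$, $\mathbf P$ and $\mathbf J$ are conditionally independent given $S$. A \emph{scheme} is a pair $(S,\mathbf P)$ with $\E P_M\le\cP$. The jammer knows the scheme. We write
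\begin{equation}
v(S,\mathbf P)=\sup_{\E J_M\le\cJ}P_{out},\qquad V(S)=\inf_{\mathbf P}v(S,\mathbf P),\qquad V^*=\inf_S V(S).
\end{equation}
If the game with feedback $S$ has a Nash equilibrium, its value is $V(S)$. The two cases of \cite{part2} are $S=\mathbf h$ and constant $S$.

The following notation is used throughout.
\begin{itemize}
\item $\theta=\cJ/\cP$ and $\epsilon=\sN/\cP$ are the reciprocals of the SJR and the SNR, and $c=\exp(MR)$.
\item For nonzero $\mathbf x\in[0,\infty)^M$, $g(\mathbf x)$ is the solution $t>0$ of $\sum_m\log(1+x_m/t)=MR$. We put $g(\mathbf 0)=0$, and $g(\mathbf x)=\infty$ if a coordinate is infinite. Products and quotients of vectors are taken coordinatewise.
\item $G=g(\mathbf h)$ is the \emph{effective gain}. For $M=1$ it equals $h/(c-1)$.
\item $W(x)=\E[1-G/x]_+$, where $[y]_+=\max\{y,0\}$.
\item $U$ and $U_0$ denote independent uniform variables on $(0,1)$.
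\end{itemize}

Our results are the following.
\begin{itemize}
\item Let $\sN=0$, and suppose that $\mathbf h=U_0\mathbf B$ with $\mathbf B$ independent of $U_0$. For $M=1$ this means that $h$ has a nonincreasing density. Then $V^*=W(2\theta)$, and it is optimal to feed back $\mathbf B$. For $M=1$ this is essentially the only feedback that is optimal for every $\theta$.
\item Let $\sN>0$ and $M=1$, with a nonincreasing density. We give an explicit number $L$ such that $L\le V^*\le L\min\{\sqrt2,\,1+\sN L/(4\cJ)\}$.
\item If the density of $G$ also has a finite value $f_0$ at the origin, these bounds give exact asymptotics. When $\epsilon\to0$ and $\log\theta/\log\epsilon$ tends to a positive non-integer $\gamma$, we get $V^*\sim\lceil\gamma\rceil f_0\theta$. We also find the limit of $\cP V^*$ for fixed $\cJ$ and $\sN$.
\item For every $M$ and every fading law, a transmitter without feedback comes within a factor $1.26\,(1+\sN/\cJ)$ of $V^*$. For independent, identically distributed Rayleigh blocks with $M\ge2$, reporting only the deep fades comes within a factor $1.26$ at high SNR, whatever the jamming power. We do not determine $V^*$ exactly for these channels.
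\end{itemize}

Several ingredients are known. Uniformly distributed powers go back to Bell and Cover \cite{bell}, and were used for jamming in \cite{hughes,part1,part2}. Choosing a public signal before a game is a form of Bayesian persuasion \cite{kg}. It has been studied for contests in which a player's valuation or budget is private \cite{zhang,paarporn}, whereas here neither player knows the state. Splitting a prior into posteriors that leave the opponent indifferent is the method of \cite{bbm}. Without a jammer, quantizers with $n$ cells and rapidly growing powers are known to give diversity order $n$ on a Rayleigh channel \cite{kim,ekbatani}. The main new tools below are jamming strategies that bound the performance of all feedbacks at once.

Section \ref{sec2} treats the game without ambient noise, and Section \ref{sec3} adds the noise for $M=1$. General parallel channels are the subject of Section \ref{sec4}. Section \ref{sec5} concludes.

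\section{Arbitrary Public Feedback. Jamming Game without Ambient Noise}\label{sec2}

The function $g$ is nondecreasing and homogeneous of degree one. It is concave on $[0,\infty)^M$, because the set $\{g\ge1\}$ is convex. A frame is in outage exactly when $g\big(\mathbf h\mathbf P/(\sN+\mathbf J)\big)<1$.

\subsection{Power Allocation within a Frame}

Let $\mathbf u$ be the vector with $u_m$ proportional to $h_m/(h_m+G)$ and $\sum_mu_m=M$. It does not change when $\mathbf h$ is multiplied by a positive scalar. The next lemma is the noiseless case of \cite[Proposition 1]{part2}.

\begin{lemma}\label{lem_dir}
Let $\sN=0$.

(I) If $\mathbf P=p\mathbf u$ with $p>0$, and $J_M\le pG$, there is no outage.

(II) If $\mathbf J=j\mathbf u$ and $j>P_MG$, there is an outage.
\end{lemma}

\begin{IEEEproof}
Put $y_m=h_m/G$. Then $\sum_m\log(1+y_m)=MR$, and $u_m$ is proportional to $y_m/(1+y_m)$.

In (I), block $m$ has signal-to-interference ratio $y_m/z_m$, where $z_m=J_m/(pGu_m)$ and $\sum_mu_m(z_m-1)\le0$. Sum the convexity inequality $\log(1+y/z)\ge\log(1+y)-\frac{y}{1+y}(z-1)$ over the blocks.

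In (II), the ratio is $y_mz_m$, where $z_m=GP_m/(ju_m)$ and $\sum_mu_m(z_m-1)<0$. Sum the concavity inequality $\log(1+yz)\le\log(1+y)+\frac{y}{1+y}(z-1)$.
\end{IEEEproof}

\subsection{A Jamming Strategy against Every Feedback}

The jammer cannot see $\mathbf P$, but it can compute $\bar{\mathbf P}=\E[\mathbf P\mid S]$. By following $\bar{\mathbf P}$ it cancels the transmitter's use of the feedback. An extra uniform factor then makes the transmitter's private randomization useless.

\begin{prop}\label{prop_follow}
Take any fading law, any $\sN\ge0$ and any scheme, and let $\mathbf d=\E\mathbf P$. Let $\mathbf Z$ be a nonnegative random vector, with $\mathbf Z$, $U$ and $(\mathbf h,S,\mathbf P)$ independent. The jamming strategy $\mathbf J=U\mathbf Z\bar{\mathbf P}/\mathbf d$ satisfies
\begin{equation}\label{follow}
\E J_M\le\frac1{2M}\sum_m\E Z_m,\qquad P_{out}\ge\E\big[1-g(\mathbf h\mathbf d/\mathbf Z)\big]_+ .
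\end{equation}
In particular, $V^*\ge W(2\theta)$.
\end{prop}

\begin{IEEEproof}
The power bound follows from independence. Put $\mathbf w=\mathbf h\mathbf d/\mathbf Z$ and $\mathbf Q=\mathbf P/\bar{\mathbf P}$, and condition on $(\mathbf h,S,\mathbf Z)$. If $\mathbf w$ has an infinite coordinate, then $[1-g(\mathbf w)]_+=0$ and there is nothing to prove.

Otherwise block $m$ has signal-to-interference ratio at most $w_mQ_m/U$. This includes blocks with $\bar P_m=0$, where $P_m=0$ almost surely. An outage therefore occurs whenever $U>g(\mathbf w\mathbf Q)$, which has probability $[1-g(\mathbf w\mathbf Q)]_+$ given $\mathbf Q$. This is a convex nonincreasing function of $\mathbf Q$, and $\E[Q_m\mid\mathbf h,S,\mathbf Z]\le1$. Jensen's inequality gives (\ref{follow}).

For the last claim take $\mathbf Z=2\theta\mathbf d$.
\end{IEEEproof}

\subsection{The Optimal Feedback}

In the equilibria of \cite{part2}, the transmitter pays for a random power level in order to keep the jammer uncertain. The feedback below lets the fading supply this uncertainty. Define the convex function
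\begin{equation}
\omega(s)=\E[1-sU_0]_+=\begin{cases}1-s/2,&0\le s\le1,\\ 1/(2s),&s\ge1.\end{cases}
\end{equation}
For $b,x>0$ and $a=\min\{1,b/x\}$, a direct check gives
\begin{equation}\label{omega}
\omega(b/x)=1-a+\frac{xa^2}{2b},\qquad \omega'(b/x)=-\frac{x^2a^2}{2b^2}.
\end{equation}

\begin{thm}\label{thm_exact}
Let $\sN=0$ and $\mathbf h=U_0\mathbf B$, with $\mathbf B$ independent of $U_0$. Then, for all $\cP$ and $\cJ$,
\begin{equation}
V^*=V(\mathbf B)=\E\Big[1-\frac{G\,\cP}{2\cJ}\Big]_+ .
\end{equation}
Put $B=g(\mathbf B)$, $x=2\theta$, $a=\min\{1,B/x\}$ and $T=\cP/\E[a^2/B]$. Under the feedback $S=\mathbf B$, the following strategies form a Nash equilibrium:
\begin{itemize}
\item the transmitter sends $(aT/B)\mathbf u$ with probability $a$, and is off otherwise;
\item the jammer sends $U\tau\mathbf u$, where $\tau=xa^2T/B$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The receiver produces $\mathbf B$ by sampling its conditional law given $\mathbf h$. Both players can compute $\mathbf u$ from $\mathbf B$, and both power constraints hold with equality.

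When the transmitter is on, $P_MG=aTU_0$. By Lemma \ref{lem_dir}(I), the outage probability given $(\mathbf B,\mathbf J)$ is at most $1-a+J_M/T$. Hence every admissible jammer obtains
\[
P_{out}\le\E[1-a]+\frac{\cJ}{T}=\E\Big[1-a+\frac{xa^2}{2B}\Big]=\E\,\omega(B/x)=W(x).
\]
Together with Proposition \ref{prop_follow}, this proves the formula.

Now fix the stated jammer. By Lemma \ref{lem_dir}(II), a transmitter using frame power $p$ has conditional outage probability at least $\omega(Bp/\tau)$. At $p=a^2T/B$, this convex function of $p$ has value $\omega(B/x)$ and, by (\ref{omega}), slope $-x/(2T)$. So every admissible transmitter has
\[
P_{out}\ge W(x)-\frac{x}{2T}(\E P_M-\cP)\ge W(x).
\]
\end{IEEEproof}

\vspace*{4pt}
{\bf\emph{Particular case: $M=1$}}
\vspace*{4pt}

Khinchine's theorem \cite[Section V.9]{feller} states that a positive random variable has a nonincreasing density if and only if it is distributed as $U_0$ times an independent positive variable. The law of that variable is unique.

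Theorem \ref{thm_exact} thus covers Rayleigh fading and Nakagami fading with parameter at most one, each with arbitrary independent shadowing. For $M>1$ it covers any gain vector multiplied by an independent common factor with a nonincreasing density.

If $h$ and $h'$ are independent exponential variables with the same mean, then $h/(h+h')$ is uniform and independent of $h+h'$. Under Rayleigh fading the receiver should therefore draw a fictitious gain $h'$ and report
\begin{equation}
S=h+h'.
\end{equation}
This rule does not depend on the rate or on the two power constraints. Optimality at all power levels characterizes it.

\begin{thm}\label{thm_unique}
Let $M=1$ and $\sN=0$, and let $h$ have a nonincreasing density. A feedback $S$ satisfies $V(S)=V^*$ for all $\cP$ and $\cJ$ if and only if, almost surely, the conditional law of $G$ given $S$ is uniform on an interval $(0,b(S))$. In that case $(G,b(S))$ has the same law as $(G,B)$.
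\end{thm}

\begin{IEEEproof}
See Appendix \ref{app_unique}.
\end{IEEEproof}

\subsection{Numerical Results}\label{num1}

Take $M=1$ and Rayleigh fading, normalized so that $\E G=1$. Theorem \ref{thm_exact} gives
\begin{equation}
V^*=1-\frac{1-e^{-2\theta}}{2\theta}.
\end{equation}
Setting $\sN=0$ in the equilibrium of \cite[Section IV-C]{part2} gives the full-CSI value $\E\,\omega(G/\theta)$. This is asymptotic to $\frac12\theta\log(1/\theta)$ as $\theta\to0$.

Without feedback the payoff is $1-\exp(-(J_M+\sN)/P_M)$. It is concave in $J_M$, so constant jamming is optimal. Contrary to \cite[Section V]{part2}, it is not convex in $P_M$ near zero, and the transmitter attains its convex envelope by on-off signaling. With $k=\theta+\epsilon$, the value is $1-e^{-k}$ for $k\le1$ and $1-1/(ek)$ for $k\ge1$. Table \ref{tab} compares the three values.

\begin{table}[h]
\centering
\caption{Outage probability for Rayleigh fading with $M=1$, $\E G=1$ and $\sN=0$.}\label{tab}
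\begin{tabular}{|l|c|c|c|c|}
\hline
$\cJ/\cP$ & 0.01 & 0.1 & 1 & 3\\ \hline
Full CSI & 0.0277 & 0.163 & 0.610 & 0.836\\
No feedback & 0.00995 & 0.0952 & 0.632 & 0.877\\
Optimal feedback $h+h'$ & 0.00993 & 0.0937 & 0.568 & 0.834\\ \hline
\end{tabular}
\end{table}

\section{Arbitrary Public Feedback. Jamming Game with Ambient Noise: One Block per Frame}\label{sec3}

In this section $M=1$ and $\sN>0$, so an outage is the event $GP<\sN+J$. The feedback now has two tasks. It should let the transmitter keep $GP$ above $\sN$, and it should leave the jammer uncertain about where $GP$ lies in some range $(\sN,T]$.

\subsection{Geometric Feedback}

For $T>\sN$ put $r=\sN/T$, and define
\begin{equation}
W_r(x)=(1-r)\sum_{k\ge0}r^kW(xr^{-k}),\qquad
A(T)=\sup_{x>0}\Big\{W_r(x)-\frac{x\cP}{2T}\Big\},
\end{equation}
\begin{equation}
\Lambda(T)=\frac{\cJ}{T-\sN}+A(T),\qquad L=\inf_{T>\sN}\Lambda(T).
\end{equation}
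Note that $0\le A(T)\le1$, and hence $L\le1$.

If $G=U_0B$ has a nonincreasing density, we define the \emph{geometric feedback}
\begin{equation}
S_r=Br^K,\quad\text{where the integer $K\ge0$ is given by } Br^{K+1}<G\le Br^K .
\end{equation}
The receiver thus rounds $G$ up to a geometric grid that passes through the random point $B$.

\begin{thm}\label{thm_noise}
Let $M=1$ and $\sN>0$, and let $h$ have a nonincreasing density. For all $\cP$ and $\cJ$,
\begin{equation}
L\le V^*\le\inf_{0<r<1}V(S_r)\le L\,\min\Big\{\sqrt2,\ 1+\frac{\sN}{4\cJ}L\Big\}.
\end{equation}
\end{thm}

The theorem follows from the next two propositions, by letting $\Lambda(T)$ tend to $L$ in the second.

\begin{prop}\label{prop_conv}
For $M=1$, $\sN>0$ and any fading law, $V^*\ge L$.
\end{prop}

\begin{IEEEproof}
Fix a scheme, and let $v(j)$ be its worst-case outage probability under the jamming budget $j$. This function is nondecreasing and tends to $1$. It is concave, because the jammer can mix two strategies. Since $L\le1$, we may assume $v(\cJ)<1$. Then $v$ has a supergradient $\mu>0$ at $\cJ$. Every jamming strategy with finite mean, whether or not it meets the budget, satisfies
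\begin{equation}\label{lagr}
v(\cJ)\ge\mu\cJ+P_{out}-\mu\,\E J .
\end{equation}

Put $T=\sN+1/\mu$ and $r=\sN/T$, and fix $x>0$. The function
\[
\psi(y)=(1-r)\sum_{k\ge0}r^k\,[1-yr^k/x]_+
\]
is convex and decreases from $1$ to $0$, and $\E\psi(G)=W_r(x)$. For every $p>0$, the intervals in the following sum are disjoint, so
\begin{equation}\label{tele}
\int_{rT}^{T}\psi(y/p)\,dy=(1-r)\,p\sum_{k\ge0}\int_{r^{k+1}T/p}^{r^kT/p}[1-z/x]_+\,dz\le\frac{(1-r)px}{2}.
\end{equation}

Given $S$, with $p=\E[P\mid S]>0$, the jammer draws $Y$ with $\Pr\{Y>y\}=\psi(y/p)$. It sends $J=[Y-\sN]_+$ if $Y\le T$, and nothing otherwise. An outage occurs whenever $GP<Y\le T$. By Jensen's inequality,
\[
\Pr\{\text{outage}\mid G,S\}\ge\E[\psi(GP/p)\mid G,S]-\psi(T/p)\ge\psi(G)-\psi(T/p).
\]
Since $\mu(T-\sN)=1$ and $\mu(1-r)=1/T$, inequality (\ref{tele}) gives
\[
\mu\,\E[J\mid S]=\mu\int_{\sN}^T\big(\psi(y/p)-\psi(T/p)\big)\,dy\le\frac{px}{2T}-\psi(T/p).
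\]
Subtracting,
\[
\Pr\{\text{outage}\mid G,S\}-\mu\,\E[J\mid S]\ge\psi(G)-\frac{px}{2T}.
\]
When $p=0$ the jammer stays off and outage is certain, so the last inequality still holds. Taking expectations in it and using (\ref{lagr}),
\[
v(\cJ)\ge\frac{\cJ}{T-\sN}+W_r(x)-\frac{x\cP}{2T}.
\]
As $x$ is arbitrary, $v(\cJ)\ge\Lambda(T)\ge L$.
\end{IEEEproof}

\begin{prop}\label{prop_ach}
Under the assumptions of Theorem \ref{thm_noise}, for every $T>\sN$ and $r=\sN/T$,
\[
V(S_r)\le\Lambda(T)\min\Big\{\sqrt2,\ 1+\frac{\sN}{4\cJ}\Lambda(T)\Big\}.
\]
\end{prop}

\begin{IEEEproof}
Write $S=S_r$. The variables $B$, $K$ and $G/S=U_0r^{-K}$ are independent. We have $\Pr\{K=k\}=(1-r)r^k$, and $G/S$ is uniform on $(r,1]$. Also $W_r(x)=\E\,\omega(S/x)$.

Let $a=\min\{1,S/x\}$. The function $x\mapsto\E[a^2/S]=\E\min\{1/S,S/x^2\}$ is continuous and at most $1/x$. As $x\to0$ it tends to $\E[1/B]\,\E[r^{-K}]=\infty$. So we can choose $x$ with $T\,\E[a^2/S]=\cP$. By (\ref{omega}),
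\begin{equation}\label{Ea}
\E[1-a]=W_r(x)-\frac{x\cP}{2T}\le A(T).
\end{equation}
Put $y=\cJ/(T-\sN)$. We use two transmitter strategies, both of mean power $\cP$.

\emph{First strategy: send $aT/S$ with probability $a$.} When the transmitter is on, $GP$ is uniform on $(a\sN,aT]$. The outage probability given $(S,J)$ is at most
\[
1-a+\frac{J+(1-a)\sN}{T-\sN}=\frac{1-a}{1-r}+\frac{J}{T-\sN}.
\]
Thus $v\le y+A(T)/(1-r)$. We have $1/(1-r)=1+y\sN/\cJ$ and $yA(T)\le\Lambda(T)^2/4$, which gives the second bound in the minimum. It also gives the first one if $r\le1-1/\sqrt2$.

\emph{Second strategy: send $T/S$ with probability $a^2$.} Now $GP$ is uniform on $(\sN,T]$ when the transmitter is on, so $v\le y+\E[1-a^2]$. By (\ref{Ea}), it remains to show that $\E[1-a^2]\le\sqrt2\,\E[1-a]$ when $r>1-1/\sqrt2$.

On $\{S\ge x\}$ we have $a=1$. Condition on $B$ and on $\{S<x\}$. Since the geometric law is memoryless, $a$ is then distributed as a constant times $r^K$. If its conditional mean is $t$, its conditional second moment is $\kappa t^2$, where
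\[
\kappa=\frac{(1+r)^2}{1+r+r^2}>1.21>\frac{1+\sqrt2}{2}.
\]
The quadratic $\kappa t^2-\sqrt2\,t+\sqrt2-1$ therefore has negative discriminant. This gives $1-\kappa t^2\le\sqrt2(1-t)$, as required.
\end{IEEEproof}

\subsection{The High SNR Regime}

\begin{thm}\label{thm_stair}
Let $M=1$ and $\sN>0$. Let $G$ have a fixed nonincreasing density $f$, with $f_0=f(0+)<\infty$.

(I) Suppose that $\epsilon\to0$ and $\log\theta/\log\epsilon\to\gamma$, where $\gamma\in(0,\infty)$ is not an integer. Put $n=\lceil\gamma\rceil$. Then
\begin{equation}
V^*\sim n\,f_0\,\frac{\cJ}{\cP}.
\end{equation}
This is attained by a deterministic quantizer with $n$ cells and one power level per cell. If $n\ge2$, schemes whose feedback takes fewer than $n$ values have $v/V^*\to\infty$.

(II) Suppose that $\cJ$ and $\sN$ are fixed and $\cP\to\infty$. Put $A_0(s)=\sup_{x>0}\{W(x)-sx/2\}$. Then
\begin{equation}\label{const}
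\cP\,V^*\to\min_{0\le s\le f_0}(f_0+s)\big(\cJ+\sN A_0(s)\big).
\end{equation}
The limit lies between $f_0\cJ$ and $2f_0\cJ$, however large $\sN$ is.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app_stair}.
\end{IEEEproof}

The staircase has a simple explanation. Each added cell reduces the outage caused by noise by a factor of order $\epsilon$. It also takes an equal share of the transmitter's power, which adds $f_0\theta$ to the outage caused by the jammer. The receiver should add cells until the noise is negligible, and then stop.

\subsection{Numerical Results}

The examples of \cite{part2} have $\sN=\cJ$. Theorem \ref{thm_noise} then reads $L\le V^*\le L+L^2/4$. At an outage probability of $10^{-2}$, this determines $V^*$ to a relative error of $0.25\%$. For Rayleigh fading, (\ref{const}) evaluates to about $1.65f_0\cJ$, against $2f_0\cJ$ without feedback.

The gain is larger against a jammer that is weaker than the noise. Take Rayleigh fading with $\E G=1$, and $1<\gamma<2$. One bit of feedback is then asymptotically optimal, with outage probability $(2+o(1))\theta$. By Section \ref{num1}, sending no feedback gives $(1+o(1))\epsilon$. Full CSI gives at least its noiseless value, $(\frac12+o(1))\theta\log(1/\theta)$. One bit therefore beats both options of \cite{part2} by unbounded factors.

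\section{Little or No Feedback. Jamming Game over General Parallel Channels}\label{sec4}

We now allow any $M$ and any fading law. Let $\rho\approx0.2032$ be the root in $(0,1)$ of $\log(1/\rho)=2(1-\rho)$, and let $\xi$ be uniform on $[2\rho,2]$, drawn privately by the transmitter. The choice of $\rho$ makes $\E[1/\xi]=1$. Put
\[
C=\frac1{1-\rho}\approx1.255 .
\]

\begin{thm}\label{thm_univ}
Take any $M$, any fading law and any $\sN\ge0$. For any scheme $(S,\mathbf P)$, the transmitter that receives no feedback and sends $\E[\mathbf P]/\xi$ has worst-case outage probability at most
\[
C\Big(1+\frac{\sN}{\cJ}\Big)v(S,\mathbf P).
\]
If the law of $\mathbf h$ is invariant under permutations of the blocks, sending $\cP/\xi$ on every block, without feedback, gives at most $C(1+\sN/\cJ)V^*$.
\end{thm}

\begin{IEEEproof}
Let $\mathbf d=\E\mathbf P$. Let $\mathbf J$ be an admissible jammer in the game without feedback, and put $\mathbf w=\mathbf h\mathbf d/(\sN+\mathbf J)$. We have $\Pr\{\xi>y\}\le C[1-y/2]_+$ for all $y\ge0$. The outage probability of $\mathbf d/\xi$ is therefore
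\[
\Pr\{g(\mathbf w)<\xi\}\le C\,\E[1-g(\mathbf w)/2]_+ .
\]
Apply Proposition \ref{prop_follow} with $\mathbf Z=2(\sN+\mathbf J)$. It gives a strategy against $(S,\mathbf P)$ with mean power at most $\cJ+\sN$ and outage probability at least $\E[1-g(\mathbf w)/2]_+$. Playing it with probability $\cJ/(\cJ+\sN)$ meets the budget. This proves the first claim.

For the second claim, relabel the blocks by a uniformly random permutation that is included in the feedback. Every relabeled scheme has the same worst-case outage probability, and this is a concave function of the jamming budget. So the relabeling does not increase $v$. It makes all coordinates of $\mathbf d$ equal, and raising them to $\cP$ can only help.
\end{IEEEproof}

The rule $\cP/\xi$ uses no knowledge of the fading statistics, the rate or the jammer's power. The column $\cJ/\cP=1$ of Table \ref{tab} shows that no rule without feedback can replace $C$ by $1.11$.

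When the noise is stronger than the jammer, the factor $1+\sN/\cJ$ can be removed by reporting only the deep fades.

\begin{thm}\label{thm_alarm}
Let the law of $\mathbf h$ be permutation invariant, with $\E[1/G]<\infty$. For every $C'>C$ there are $\delta,\epsilon_0>0$ with the following property. The feedback $S$ that reports $G$ if $G<\delta$, and is silent otherwise, satisfies $V(S)\le C'V^*$ whenever $\sN/\cP\le\epsilon_0$, for every $\cJ$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app_alarm}.
\end{IEEEproof}

Since $G\ge\max_mh_m/(c-1)$, the assumptions hold for $M\ge2$ independent, identically distributed Rayleigh blocks.

\section{Conclusions}\label{sec5}

We have made the content of an overheard feedback message a design variable of the jamming game. For one block with a nonincreasing gain density, the receiver should reveal an interval on which the gain is uniformly distributed. Without ambient noise the interval starts at zero, and the rule is exactly optimal. With noise its endpoints have a fixed ratio, and the rule is within the factors of Theorem \ref{thm_noise}. For arbitrary parallel channels, overheard feedback can bring a large gain only if the ambient noise is large compared with the average jamming power.

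Two problems remain open. One is the exact value of $V^*$ at finite SNR. The other is the exactly optimal feedback for fading laws outside Theorem \ref{thm_exact}, in particular for two or more independent Rayleigh blocks.

\appendices

\section{No Ambient Noise: Proof of Theorem \ref{thm_unique}}\label{app_unique}

Suppose first that the conditional laws are uniform. Then $G/b(S)$ is uniform and independent of $S$, so the proof of Theorem \ref{thm_exact} applies with $B=b(S)$. The statement about the joint law follows from the uniqueness in Khinchine's theorem. The converse takes two steps.

\emph{Step 1: reduction to one conditional law.} Let $\nu$ be a law on $(0,\infty)$, and let $\pi$ be a law on $[0,\infty)$ with mean at most one. For independent $X\sim\nu$, $Q\sim\pi$ and $Z\ge0$, put
\[
\Phi_x(\nu,\pi)=\sup_{\E Z\le x/2}\Pr\{XQ<Z\},\qquad W_\nu(x)=\E[1-X/x]_+ .
\]
The choice $Z=xU$ and Jensen's inequality give
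\begin{equation}\label{chain}
\Phi_x(\nu,\pi)\ge\E[1-XQ/x]_+\ge W_\nu(x).
\end{equation}
By the portmanteau theorem, $\Phi_x(\nu,\pi)$ is lower semicontinuous in $\pi$. The admissible laws $\pi$ form a weakly compact set, so $\Phi_x(\nu)=\min_\pi\Phi_x(\nu,\pi)$ is attained. Also, $\Pr\{XQ<z\}$ is nondecreasing and left-continuous in $z$. The supremum may therefore be restricted to the countable family of laws of $Z$ with finitely many rational values and rational weights.

Let $S$ be optimal at all power levels. Fix a rational $x>0$, and take $\theta=x/2$. For a scheme $(S,P)$, let $\nu_S$ and $\pi_S$ be the conditional laws of $G$ and $P/\bar P$, where $\bar P=\E[P\mid S]$. The jammer can choose a nearly optimal law for $Z$ from the countable family, measurably in $S$, and send $Z\bar P$. Hence
\[
v(S,P)\ge\E\,\Phi_x(\nu_S,\pi_S).
\]
Take schemes with $v(S,P)\to W(x)=\E W_{\nu_S}(x)$. The nonnegative differences $\Phi_x(\nu_S,\pi_S)-W_{\nu_S}(x)$ tend to zero in mean, and so almost surely along a subsequence.

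Thus, almost surely, $\Phi_x(\nu_S)=W_{\nu_S}(x)$ for all rational $x>0$. The left side is monotone in $x$ and the right side is continuous, so the equality holds for all $x>0$.

\emph{Step 2: such a law is uniform.} Let $\Phi_x(\nu)=W_\nu(x)$ for all $x>0$. Take $x>0$ in the support of $\nu$, and a minimizing $\pi$. Equality in (\ref{chain}) gives $\E[1-yQ/x]_+=[1-y/x]_+$ for $\nu$-almost every $y$. By continuity this holds at $y=x$. So $Q\ge1$ almost surely, and therefore $Q=1$.

Put $F(z)=\nu((0,z))$. Since $Q=1$, $\Phi_x(\nu)$ is the value at $x/2$ of the concave envelope of $F$. Let $\ell\ge F$ be a supporting line of the envelope at that point. Then
\[
\frac1x\int_0^x\ell(z)\,dz=\ell(x/2)=W_\nu(x)=\frac1x\int_0^xF(z)\,dz .
\]
By left-continuity, $F=\ell$ on $(0,x]$. Moreover $F(x+)\le\ell(x)=F(x)$, so there is no atom at $x$.

Hence $\nu$ has constant density on $(0,x]$ for every positive support point $x$. The support must be bounded, since otherwise this constant would be zero. Taking its largest point shows that $\nu$ is uniform on an interval starting at zero.

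\section{Ambient Noise: Proof of Theorem \ref{thm_stair}}\label{app_stair}

Write $q=\cP/T$, so that $r=q\epsilon$ and
\begin{equation}\label{Lq}
\Lambda(T)=\frac{q\theta}{1-r}+A(T).
\end{equation}
We use that $W(x)\le f_0x/2$ for all $x$, and that $W(x)\sim f_0x/2$ as $x\to0$. In part (I), the assumption on $\gamma$ gives $\epsilon^n=o(\theta)$ and $\theta=o(\epsilon^{n-1})$.

\subsection{Part (I): Lower Bound}

Fix $\eta\in(0,1/2)$. By Proposition \ref{prop_conv}, it suffices to show that eventually $\Lambda(T)\ge(1-\eta)nf_0\theta$ for all $T$. By (\ref{Lq}) we may assume $q\le(1-\eta)nf_0$, and then $r\to0$ uniformly.

Choose $x_0$ such that $W(x)\ge(1-\eta/2)f_0x/2$ for $x\le x_0$. Taking $x=x_0r^{k-1}$ and keeping the first $k$ terms of $W_r(x)$ gives
\[
A(T)\ge\frac{x_0r^{k-1}}2\Big(k(1-r)(1-\eta/2)f_0-q\Big).
\]
If $q\le f_0/2$, the choice $k=1$ bounds $A(T)$ below by a positive constant. If $q>f_0/2$, the choice $k=n$ bounds it below by a positive constant times $\epsilon^{n-1}$. In both cases $A(T)/\theta\to\infty$ uniformly.

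\subsection{Part (I): A Quantizer with $n$ Cells}

Take $T=\cP/(nf_0)$, so that $r=nf_0\epsilon$, and put $t_k=r^k/f_0$. For $1\le k\le n$, cell $k$ is $[t_k,t_{k-1})$, except that cell $1$ extends up to infinity and cell $n$ extends down to zero. The probability of cell $k$ is at most $r^{k-1}$, and is asymptotic to $r^{k-1}$.

In cell $k$ the transmitter sends $p_k=\sN/t_k=Tf_0r^{1-k}$. Its mean power is at most $nTf_0=\cP$.

An outage in cell $k$ means $G<t_k+J/p_k$. Let $j_k$ be the jammer's conditional mean power in that cell. Since $f\le f_0$,
\[
P_{out}\le\Pr\{G<t_n\}+\sum_{k=1}^n\frac{f_0j_k}{p_k}\le r^n+\frac1T\sum_{k=1}^nr^{k-1}j_k\le r^n+(1+o(1))\frac{\cJ}{T}.
\]
The right side is $(1+o(1))nf_0\theta$.

\subsection{Part (I): Fewer than $n$ Feedback Values}

Let $n\ge2$, and let $\bar P=\E[P\mid S]$ take the values $p_1\le\dots\le p_{n-1}$, repeated if necessary. It suffices to rule out $v=o(\epsilon^{n-1})$ along a subsequence.

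If $G\bar P\le\sN/2$, Markov's inequality shows that the noise alone causes an outage with conditional probability at least $1/2$. Along such a subsequence we would therefore have
\[
\Pr\{G\bar P\le\sN/2\}\le2v=o(\epsilon^{n-1}).
\]
Suppose that $p_k=O(\sN\epsilon^{-k})$ for some $k\le n-1$. This holds for $k=1$, since $p_1\le\cP$. The event $\{Gp_k\le\sN/2\}$ then has probability at least a positive constant times $\epsilon^k$. By the last display, so does $\{\bar P>p_k\}$.

If $k<n-1$, the power constraint gives $p_{k+1}=O(\cP\epsilon^{-k})=O(\sN\epsilon^{-k-1})$, and the induction continues. At $k=n-1$ the event $\{\bar P>p_k\}$ is empty, which is a contradiction.

\subsection{Part (II)}

Since $\cP=q\sN/r$, equation (\ref{Lq}) reads
\[
\cP\Lambda(T)=q\Big(\frac{\cJ}{1-r}+\sN\frac{A(T)}{r}\Big).
\]
Substituting $x=ry$ in the definition of $A(T)$ gives
\begin{equation}\label{Ar}
\frac{A(T)}r=\sup_{y>0}\Big\{(1-r)\Big(\frac{W(ry)}{r}+W(y)\Big)+e_r(y)-\frac{qy}2\Big\},\qquad 0\le e_r(y)\le r,
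\end{equation}
where $e_r$ collects the terms with $k\ge2$. For fixed $q=f_0+s$, the right side is at most $A_0(s)+r$. So $\limsup\cP L$ is at most the right side of (\ref{const}).

Conversely, take a sequence of pairs $(\cP,T)$ along which $\cP\Lambda(T)\to\liminf\cP L$. Then $q$ is bounded, $r\to0$ and $A(T)\to0$. Pass to a subsequence with $q\to q_\infty$. From $A(T)\ge(1-r)W(x)-qx/2$ we get $W(x)\le q_\infty x/2$ for all $x$. Hence $s=q_\infty-f_0\ge0$.

Taking limits in (\ref{Ar}) for each fixed $y$ gives $\liminf A(T)/r\ge A_0(s)$. Therefore
\[
\liminf\cP L\ge(f_0+s)\big(\cJ+\sN A_0(s)\big).
\]
The function $A_0$ is nonnegative and lower semicontinuous, and it vanishes for $s\ge f_0$. So the minimum over $s\ge0$ is attained in $[0,f_0]$, and lies between $f_0\cJ$ and $2f_0\cJ$.

This proves that $\cP L$ has the stated limit. In particular $L\to0$, and Theorem \ref{thm_noise} gives $V^*/L\to1$.

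\section{Parallel Channels: Proof of Theorem \ref{thm_alarm}}\label{app_alarm}

Let $\phi(\theta)$ be the worst-case outage probability, without noise or feedback, of sending $\cP/\xi$ on every block. It depends on the powers only through $\theta$. Noise cannot lower $V^*$, so Theorem \ref{thm_univ} gives $\phi(\theta)\le CV^*$ for every $\sN$. The function $\phi$ is positive, nondecreasing and concave on $(0,\infty)$. Hence
\[
\phi(k\theta)\le k\phi(\theta)\ \text{ for }k\ge1,\qquad \phi(\theta)\ge\phi(1)\min\{1,\theta\}.
\]
We also use that, with power $p>0$ on every block, an outage implies
\begin{equation}\label{flat}
Gp<\sN+MJ_M .
\end{equation}

Fix $\eta\in(0,1/2)$ and assume $\epsilon\le1$. Choose $\delta$ so small that
\[
\Pr\{G<\delta\}\le\eta,\qquad (1+M/\eta)\,\E\big[G^{-1}\mathbf 1\{G<\delta\}\big]\le\eta .
\]
After a report, the transmitter sends $(\sN+MU\cP/\eta)/G$ on every block. After silence, it sends $(1-\eta)\cP/\xi$ on every block. Its mean power is at most $\cP$.

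By (\ref{flat}), an outage after a report requires $U<\eta J_M/\cP$. Such outages have total probability at most $\eta\min\{1,\theta\}\le\eta\,\phi(\theta)/\phi(1)$.

Let $\mathbf J$ be the jammer's response to silence. It is independent of $(\mathbf h,\xi)$, and $\E J_M\le\cJ/(1-\eta)$. After silence we have $Gp\ge\delta\cP/4$. So if $\epsilon$ is small enough in terms of $\delta$, $\eta$ and $M$, an outage requires $J_M\ge\sN/\eta$, by (\ref{flat}).

Each such outage is also caused, on the noiseless channel, by the jammer $(\sN+\mathbf J)\mathbf 1\{J_M\ge\sN/\eta\}$. The mean power of this jammer is at most $(1+\eta)\cJ/(1-\eta)$. Adding the two cases,
\[
V(S)\le\phi\Big(\frac{(1+\eta)\theta}{(1-\eta)^2}\Big)+\frac{\eta\,\phi(\theta)}{\phi(1)}
\le\Big(\frac{1+\eta}{(1-\eta)^2}+\frac{\eta}{\phi(1)}\Big)CV^* .
\]
For small $\eta$ this is at most $C'V^*$.

\end{document}
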